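# A Short Proof of the Continuum Limit of Weighted Curvature Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted curvature regularization (WeCURE) is a graph model for missing data recovery due to Dong, Ju, Lu and Shi. Their main theoretical result is that its energy Γ-converges to a nonlocal energy as the sample grows, and then, with compactness, to a biharmonic energy as the bandwidth shrinks. In this paper, we give a short, self-contained proof. The first limit follows from the boundedness of a quadratic form. The second follows from one algebraic identity and the symmetry of the nonlocal Laplacian. We use neither optimal matching estimates nor the theorems of Bourgain–Brezis–Mironescu and Ponce. The identity also exposes a boundary term missing from the original argument. It contributes an explicit additive constant, which vanishes exactly when the two original formulas for the limit agree.

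## 1. Introduction

Many tasks in imaging and learning ask for a function on a point cloud when its values are known only on a subset. Graph methods choose the interpolant by minimizing an energy. The low dimensional manifold model [8] uses the Dirichlet energy, and the weighted nonlocal Laplacian [13] gives extra weight to the labeled points. Dong, Ju, Lu and Shi [4] added the squared norm of the graph Laplacian as a curvature penalty and called the weighted model WeCURE.

The analysis of this model in [4, Theorems 5.2–5.4] consists of a discrete-to-nonlocal limit, a nonlocal-to-local limit and a compactness statement. The proof given there uses $\infty$-transportation maps [6], Ponce's Γ-convergence theorem [9], the compactness theorem of Bourgain, Brezis and Mironescu [2], and a mollification argument on nested subdomains for the curvature term. We prove all three statements without these tools.

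### 1.1 Using the Higher Order Term

The curvature term can be made to do most of the work. It bounds $L_\varepsilon u_\varepsilon$ in $L^2$, where $L_\varepsilon$ is the nonlocal Laplacian. Since $L_\varepsilon$ is symmetric, testing against smooth functions gives $L_\varepsilon u_\varepsilon\rightharpoonup-\sigma\Delta u$. We rewrite the energy as
$$
\lambda\|L_\varepsilon u_\varepsilon\|^2+\langle L_\varepsilon u_\varepsilon,\ \text{a strongly convergent sequence}\rangle+\text{convergent terms}.
$$
The liminf inequality is then the weak lower semicontinuity of a norm, and no separate Γ-limit is needed for the first order terms. The same identity gives the limsup inequality and the bound needed for compactness.

One of the convergent terms is supported near the boundary. It is zero for small $\varepsilon$ if the label function is constant near the boundary, and in that case the last lemma of the paper is not needed. For general labels it survives in the limit, and we compute it.

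### 1.2 Other Related Works

We know of no proof of these theorems other than the one in [4]. Continuum limits of higher order graph models are studied in [5, 11], and local limits of nonlocal biharmonic problems in [10, 12]. These works do not contain the cross terms between labeled and unlabeled points that occur in WeCURE.

The individual devices we use are known. Moving a nonlocal operator onto a test function is standard in this literature and goes back at least to [2]. The normalized average in Lemma C.2 is the smoothing operator of Burago, Ivanov and Kurylev [3], used here without sharp constants. The integrated kernel in Lemma C.3 comes from the point integral method [14]. The boundary layer of the graph Laplacian on smooth manifolds is analyzed in [15, 17]. Our contribution is the reduction to identity (C.7), together with the corrected limit.

### 1.3 Organization of the Paper

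Section 2 defines the energies, Section 3 states the theorems, and Section 4 concludes. Appendix A collects definitions and textbook facts. The proofs are in Appendices B and C.

## 2. WeCURE: Discrete, Nonlocal and Local Models

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open with Lipschitz boundary, outer normal $\nu$ and uniform probability measure $\mu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. As in [4], the kernel $\eta:[0,\infty)\to[0,\infty)$ satisfies:

- **(A1)** $\eta$ is positive and continuous at $0$;
- **(A2)** $\eta$ is non-increasing;
- **(A3)** $\eta$ vanishes on $(R,\infty)$ for some $R$.

Put $\eta(h)=\eta(|h|)$ for $h\in\mathbb R^d$, $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$ and $\sigma=\frac12\int\eta(h)h_1^2\,dh$. We normalize $|\Omega|=1$ and $\int\eta=1$.

Let $x_1,x_2,\dots$ be independent with law $\mu$. Among the first $n$ points, $m$ are chosen uniformly at random and labeled by a Borel function $b$. The ratio $\gamma=n/m>1$ is fixed, and $\kappa=1/(\gamma-1)$. Let $\mu_n$, $\alpha_n$ and $\beta_n$ be the empirical probability measures of all $n$ points, of the unlabeled points and of the labeled points.

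Fix $\lambda>0$. For probability measures $\alpha,\beta$, set $D_\alpha(f,g)(x)=\int\eta_\varepsilon(x-y)(f(x)-g(y))\,d\alpha(y)$ and
$$
\begin{aligned}
Q_{\alpha,\beta}(u,b)={}&\frac1{\varepsilon^2}\iint\eta_\varepsilon(x-y)(u(x)-u(y))^2\,d\alpha(y)\,d\alpha(x)\\
&+2\iint\eta_\varepsilon(x-y)(u(x)-b(y))^2\,d\beta(y)\,d\alpha(x)\\
&+\lambda\int\big(\varepsilon^{-2}D_\alpha(u,u)+\kappa D_\beta(u,b)\big)^2d\alpha\\
&+\lambda\int D_\alpha(b,u)\big(D_\alpha(b,u)+2\kappa\varepsilon^{-2}D_\beta(b,b)\big)\,d\beta .
\end{aligned}\tag{2.1}
$$
The discrete and nonlocal models are
$$
F_{n,\varepsilon}(u)=Q_{\alpha_n,\beta_n}(u,b),\qquad F_\varepsilon(u)=Q_{\mu,\mu}(u,b).
$$
Expanding (2.1) gives the seven terms of $WeCURE_{n,\varepsilon}$ and $WeCURE_\varepsilon$ in [4]. We have corrected two misprints in the discrete formula there: $\lambda$ is missing from its last four sums, and the index sets of its second sum are interchanged.

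The local model is
$$
F(u)=\lambda\sigma^2\|\Delta u\|^2+2\sigma\|\nabla u\|^2+2\lambda\kappa\sigma\|\nabla(u-b)\|^2+(2+\lambda+\lambda\kappa^2)\|u-b\|^2 .\tag{2.2}
$$

**Remark 2.1.** The two normalizations are implicit in the formulas of [4], and they cost no generality. If $\int\eta=a$ and $|\Omega|$ is arbitrary, then $F_\varepsilon$ is $a/|\Omega|^2$ times the same expression formed with Lebesgue measure, the kernel $\eta/a$ and the parameter $a\lambda/|\Omega|$. Appendix B uses neither normalization, and Appendix C does not use $|\Omega|=1$.

## 3. Asymptotic Analysis

No regularity of $b$ is specified in [4]. We take $b\in L^2(\Omega)$ for the first limit. For the second, where the formulas of [4] involve $\Delta b$, we take any $b\in H^2(\Omega)$. Define
$$
J(b)=\int_{\partial\Omega}b\,\partial_\nu b\,dS,\qquad
\zeta(h)=\int_{|h|}^\infty r\eta(r)\,dr,\qquad
c_\eta=\int_{h_1<0}\zeta(h)\int_{k_1>0}\eta(h-k)\,dk\,dh .
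$$

**Theorem 3.1.** *Let $b\in L^2(\Omega)$. Almost surely, for every $\varepsilon>0$, $F_{n,\varepsilon}$ Γ-converges to $F_\varepsilon$ in the $TL^2$ sense as $n\to\infty$.*

**Theorem 3.2.** *Let $b\in H^2(\Omega)$. As $\varepsilon\to0$, $F_\varepsilon$ Γ-converges on $H_0^2(\Omega)$, with the $L^2(\Omega)$ metric, to*
$$
F_0=F-2\lambda\kappa c_\eta J(b).
$$

**Theorem 3.3 (Compactness).** *Let $b\in H^2(\Omega)$ and $\varepsilon_k\to0$. If $(u_k)$ is bounded in $L^2(\Omega)$ and $\sup_kF_{\varepsilon_k}(u_k)<\infty$, then $(u_k)$ is relatively compact in $L^2(\Omega)$.*

**Remark 3.4.** In [4] the local model is defined by two expressions that are declared equal. The second is (2.2). The first has $\langle-\Delta(u-b),u-b\rangle$ in place of $\|\nabla(u-b)\|^2$, so by Green's formula it equals $F-2\lambda\kappa\sigma J(b)$ on $H_0^2(\Omega)$. Thus the definition in [4] is consistent exactly when $J(b)=0$, and Theorem 3.2 is then precisely [4, Theorem 5.3].

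If $J(b)\ne0$, as for $b(x)=x_1$, neither expression is the Γ-limit, because $0<c_\eta\le\sigma/2$. Positivity follows from (A1). For the upper bound, the inner integral in $c_\eta$ is at most $\frac12$, and $\int\zeta=-\int h_1\partial_1\zeta=2\sigma$. The correction does not depend on $u$, so it does not affect minimizers.

## 4. Conclusion and Future Work

We derived the continuum limit of WeCURE from a bound on a quadratic form and one identity for the nonlocal energy, and we determined the boundary constant in the limit. Like [4], we identify the Γ-limit only on $H_0^2(\Omega)$. The limits in Theorem 3.3 need not lie in this space, since nonzero constants also have bounded energy. Convergence of minimizers would require the Γ-limit on all of $L^2(\Omega)$, where [11] suggests a Neumann condition. Joint limits with $\varepsilon=\varepsilon_n\to0$ are another natural question. Neither is treated here.

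## Appendix A. Preliminaries

### A.1 The $TL^2$ Space and Γ-Convergence

Following [6], the squared $TL^2$ distance between $(\mu_n,u_n)$ and $(\mu,u)$ is
$$
\inf_\pi\int\big(|x-y|^2+|u_n(x)-u(y)|^2\big)\,d\pi(x,y),
$$
where $\pi$ ranges over the couplings of $\mu_n$ and $\mu$. Dropping the second summand gives the squared Wasserstein distance $W_2(\mu_n,\mu)^2$.

Functionals $G_k$ Γ-converge to $G$ if two conditions hold at every $u$:

- *Liminf inequality:* $\liminf G_k(u_k)\ge G(u)$ whenever $u_k\to u$.
- *Limsup inequality:* $\limsup G_k(u_k)\le G(u)$ for some $u_k\to u$.

Limits as $\varepsilon\to0$ are taken along an arbitrary sequence.

### A.2 Textbook Facts

If probability measures on a compact subset of Euclidean space converge weakly, then they converge in $W_2$, and their products converge weakly. Moreover, the integrals of a bounded Borel function converge if it is continuous almost everywhere for the limit measure [1, 16].

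A bounded Lipschitz domain has the following properties [7].

- $|\Omega\cap B(x,s)|\ge cs^d$ for $x\in\Omega$ and $0<s\le1$, and $\partial\Omega$ has a tangent plane at almost every point.
- There are bounded extension operators $H^k(\Omega)\to H^k(\mathbb R^d)$ for $k=1,2$, and $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$.
- The divergence theorem holds, and so does the trace inequality
$$
\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|\,\|v\|_{H^1(\Omega)}.\tag{A.1}
$$

## Appendix B. Proof of Theorem 3.1

Let $\mathcal P$ be the set of polynomials with rational coefficients. It is countable, and dense in both $C(\overline\Omega)$ and $L^2(\Omega)$. For each $n$, conditionally on the choice of labeled indices, $\alpha_n$ and $\beta_n$ are empirical measures of independent samples from $\mu$ of size proportional to $n$. By Hoeffding's inequality and the Borel–Cantelli lemma, they almost surely integrate every element of $\mathcal P$ correctly in the limit. Together with the strong law of large numbers, this shows that almost surely
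$$
\alpha_n,\beta_n,\mu_n\rightharpoonup\mu,\qquad \|b-\psi\|_{L^2(\mu_n)}\to\|b-\psi\|\quad\text{for all }\psi\in\mathcal P .\tag{B.1}
$$
Fix such a realization and $\varepsilon>0$. Write $Q_n=Q_{\alpha_n,\beta_n}$, $Q=Q_{\mu,\mu}$ and $\|\cdot\|_n=\|\cdot\|_{L^2(\mu_n)}$.

### B.1 Liminf Inequality

We show that $F_{n,\varepsilon}(u_n)\to F_\varepsilon(u)$ whenever $(\mu_n,u_n)\to(\mu,u)$ in $TL^2$.

For a pair $f=(f_1,f_2)$, the form $Q_{\alpha,\beta}(f)$ is a fixed finite sum of integrals of $k(x,y,z)f_i(s)f_j(t)$, with $s,t\in\{x,y,z\}$, against threefold products of $\alpha$ and $\beta$. Each $k$ is a constant multiple of $\eta_\varepsilon(x-y)$ or of $\eta_\varepsilon(x-y)\eta_\varepsilon(x-z)$.

Since $k$ is bounded and $\alpha_n,\beta_n\le C\mu_n$, the Cauchy–Schwarz inequality gives
$$
|Q_n(f)-Q_n(g)|\le C_\varepsilon\|f-g\|_n(\|f\|_n+\|g\|_n),\tag{B.2}
$$
and likewise for $Q$ and $\|\cdot\|$. Since a monotone function has countably many discontinuities, $k$ is continuous almost everywhere. Hence $Q_n(g)\to Q(g)$ for $g\in\mathcal P^2$, by (B.1).

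Now let $f_n=(u_n,b)$ and $f=(u,b)$. Each $\varphi\in\mathcal P$ is Lipschitz on $\Omega$, so the triangle inequality in $L^2(\pi)$ gives
$$
\big|\,\|u_n-\varphi\|_n-\|u-\varphi\|\,\big|\le(1+\operatorname{Lip}\varphi)\,d_{TL^2}\big((\mu_n,u_n),(\mu,u)\big)\to0 .
$$
With (B.1), this gives $\|f_n-g\|_n\to\|f-g\|$ for all $g\in\mathcal P^2$, including $g=0$. Applying (B.2) to $Q_n$ and to $Q$, we obtain
$$
\limsup_n|Q_n(f_n)-Q(f)|\le2C_\varepsilon\|f-g\|(\|f\|+\|g\|).
$$
Let $g\to f$. ∎

### B.2 Limsup Inequality

By B.1, any sequence converging to $(\mu,u)$ will do. Take $\varphi_j\in\mathcal P$ with $\varphi_j\to u$ in $L^2(\Omega)$. Then
$$
d_{TL^2}\big((\mu_n,\varphi_j),(\mu,u)\big)\le(1+\operatorname{Lip}\varphi_j)\,W_2(\mu_n,\mu)+\|\varphi_j-u\| .
$$
Since $W_2(\mu_n,\mu)\to0$, the right side tends to $0$ if $j=j(n)\to\infty$ slowly enough. ∎

## Appendix C. Proof of Theorems 3.2 and 3.3

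Constants $C$ are independent of $\varepsilon\in(0,1]$. Let $\chi$ be the indicator of $\Omega$, and extend $b$ to $H^2(\mathbb R^d)$. Define
$$
K_\varepsilon f=\eta_\varepsilon*(\chi f),\qquad\theta_\varepsilon=\eta_\varepsilon*\chi,\qquad L_\varepsilon f=\varepsilon^{-2}(\theta_\varepsilon f-K_\varepsilon f).
$$
On $L^2(\Omega)$, both $K_\varepsilon$ and multiplication by $\theta_\varepsilon$ are symmetric contractions that converge strongly to the identity. So $L_\varepsilon$ is symmetric, and
$$
\langle f,L_\varepsilon f\rangle=\frac1{2\varepsilon^2}\int_\Omega\int_\Omega\eta_\varepsilon(x-y)(f(x)-f(y))^2\,dy\,dx .\tag{C.1}
$$
We use the norm $\|f\|_\varepsilon=(\|f\|^2+\langle f,L_\varepsilon f\rangle)^{1/2}$, which is at most $\|f\|+\|L_\varepsilon f\|$.

### C.1 Three Lemmas

**Lemma C.1.**

1. *If $u_\varepsilon\to u\in H^2(\Omega)$ in $L^2$ and $\|L_\varepsilon u_\varepsilon\|$ is bounded, then $L_\varepsilon u_\varepsilon\rightharpoonup-\sigma\Delta u$ in $L^2$.*
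2. *For $u\in H_0^2(\Omega)$ there are $u_\varepsilon\in C_c^\infty(\Omega)$ with $u_\varepsilon\to u$ and $L_\varepsilon u_\varepsilon\to-\sigma\Delta u$ in $L^2$.*
3. *The quantities $\langle b,L_\varepsilon b\rangle$ and $\varepsilon\|L_\varepsilon b\|$ are bounded, and they tend to $\sigma\|\nabla b\|^2$ and $0$ respectively.*

*Proof.* For $x\in\Omega$,
$$
L_\varepsilon f(x)=-\varepsilon^{-2}\int\eta(h)\chi(x+\varepsilon h)\big(f(x+\varepsilon h)-f(x)\big)\,dh .
$$
If $f=\varphi\in C_c^\infty(\Omega)$, the factor $\chi$ can be dropped for small $\varepsilon$. Taylor's formula and radial symmetry then give $L_\varepsilon\varphi\to-\sigma\Delta\varphi$ uniformly. Part 1 follows, because
$$
\langle L_\varepsilon u_\varepsilon,\varphi\rangle=\langle u_\varepsilon,L_\varepsilon\varphi\rangle\to\langle-\sigma\Delta u,\varphi\rangle .
$$
For part 2, take $\varphi_j\in C_c^\infty(\Omega)$ converging to $u$ in $H^2$, and let $u_\varepsilon=\varphi_{j(\varepsilon)}$ with $j(\varepsilon)\to\infty$ slowly enough.

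For part 3, use $\|b(\cdot+\varepsilon h)-b-\varepsilon h\cdot\nabla b\|_{L^2(\mathbb R^d)}\le C\varepsilon^2|h|^2$. Inserted in (C.1), this gives
$$
\langle b,L_\varepsilon b\rangle=\tfrac12\int\eta(h)\int_\Omega\chi(x+\varepsilon h)(h\cdot\nabla b)^2\,dx\,dh+O(\varepsilon)\to\sigma\|\nabla b\|^2 .
$$
Inserted in the formula for $L_\varepsilon$, it gives
$$
L_\varepsilon b=-\varepsilon^{-1}M_\varepsilon\cdot\nabla b+r_\varepsilon,\qquad M_\varepsilon(x)=\int\eta(h)\chi(x+\varepsilon h)\,h\,dh,\qquad\|r_\varepsilon\|\le C .\tag{C.2}
$$
Here $|M_\varepsilon|\le R$, and $M_\varepsilon(x)=0$ if $\operatorname{dist}(x,\partial\Omega)>R\varepsilon$. So $\varepsilon L_\varepsilon b$ is bounded in $L^2$ and tends to $0$ by dominated convergence. ∎

**Lemma C.2.** *There are linear maps $\Lambda_\varepsilon:L^2(\Omega)\to H^1(\Omega)$ such that*
$$
\|f-\Lambda_\varepsilon f\|\le C\varepsilon\|f\|_\varepsilon,\qquad\|\Lambda_\varepsilon f\|_{H^1(\Omega)}\le C\|f\|_\varepsilon .
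$$

*Proof.* By (A1) there is a smooth, compactly supported $\rho\ge0$ with $\rho(0)>0$ and $\rho+|\nabla\rho|\le C\eta$. Put $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$ and $a=\rho_\varepsilon*\chi$. The volume bound in A.2 gives $a\ge c>0$ on $\Omega$. Let $v=\Lambda_\varepsilon f=(\rho_\varepsilon*(\chi f))/a$. Then
$$
\begin{aligned}
v(x)-f(x)&=\frac1{a(x)}\int_\Omega\rho_\varepsilon(x-y)(f(y)-f(x))\,dy,\\
\nabla v(x)&=\frac1{a(x)}\int_\Omega\nabla\rho_\varepsilon(x-y)(f(y)-v(x))\,dy .
\end{aligned}
$$
Splitting $f(y)-v(x)$ at $f(x)$, we get
$$
|v(x)-f(x)|+\varepsilon|\nabla v(x)|\le C\int_\Omega\eta_\varepsilon(x-y)|f(y)-f(x)|\,dy .
$$
Square, apply Cauchy–Schwarz, integrate in $x$ and use (C.1). ∎

The last lemma concerns the boundary term
$$
B_\varepsilon(f)=\langle(1-\theta_\varepsilon)L_\varepsilon b,\ f\rangle .
$$

**Lemma C.3.** *We have $|B_\varepsilon(f)|\le C\|f\|_\varepsilon$. If $f_\varepsilon\to f\in H^1(\Omega)$ in $L^2$ and $\|f_\varepsilon\|_\varepsilon$ is bounded, then*
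$$
B_\varepsilon(f_\varepsilon)\to c_\eta\int_{\partial\Omega}f\,\partial_\nu b\,dS .
$$

*Proof.* By Lemma C.2,
$$
|B_\varepsilon(f-\Lambda_\varepsilon f)|\le C\varepsilon\|L_\varepsilon b\|\,\|f\|_\varepsilon,
$$
and the factor $\varepsilon\|L_\varepsilon b\|$ is bounded and tends to $0$. So we may replace $f_\varepsilon$ by an extension $v_\varepsilon$ of $\Lambda_\varepsilon f_\varepsilon$. It suffices to bound $|B_\varepsilon(v)|$ by $C\|v\|_{H^1(\mathbb R^d)}$, and to find the limit when $v_\varepsilon$ is bounded in $H^1(\mathbb R^d)$ and tends to $f$ in $L^2(\Omega)$.

The function $\zeta$ is Lipschitz and compactly supported, with $\nabla\zeta(h)=-\eta(h)h$ almost everywhere. With $\zeta_\varepsilon=\varepsilon^{-d}\zeta(\cdot/\varepsilon)$, the divergence theorem gives
$$
-\varepsilon^{-1}M_\varepsilon(x)=\int_\Omega\nabla\zeta_\varepsilon(y-x)\,dy=\int_{\partial\Omega}\zeta_\varepsilon(x-z)\,\nu(z)\,dS(z).
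$$
Insert this in (C.2) and substitute $x=z+\varepsilon h$. With $g_\varepsilon=\chi(1-\theta_\varepsilon)$, we find
$$
B_\varepsilon(v)=\int\zeta(h)\int_{\partial\Omega}g_\varepsilon(z+\varepsilon h)\,(v\nabla b)(z+\varepsilon h)\cdot\nu(z)\,dS(z)\,dh+\langle r_\varepsilon,(1-\theta_\varepsilon)v\rangle .\tag{C.3}
$$
Here $v(\cdot+\varepsilon h)$ and $\nabla b(\cdot+\varepsilon h)$ are understood as traces. The substitution is Fubini's theorem for smooth $v$ and $b$, and it extends by density. Since $0\le g_\varepsilon\le1$, inequality (A.1) gives the required bound.

Now take $v=v_\varepsilon$. The last term of (C.3) tends to $0$, because $(1-\theta_\varepsilon)v_\varepsilon\to0$ in $L^2(\Omega)$. The translates $v_\varepsilon(\cdot+\varepsilon h)$ and $\nabla b(\cdot+\varepsilon h)$ are bounded in $H^1(\Omega)$ and converge in $L^2(\Omega)$ to $f$ and $\nabla b$, uniformly for $|h|\le R$. By (A.1), uniformly in these $h$,
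$$
(v_\varepsilon\nabla b)(\cdot+\varepsilon h)\to f\nabla b\quad\text{in }L^1(\partial\Omega).\tag{C.4}
$$
If $\partial\Omega$ has a tangent plane at $z$, then $\chi(z+\varepsilon k)\to\mathbf 1_{\{k\cdot\nu(z)<0\}}$ for almost every $k$. Hence, for almost every $(z,h)$,
$$
\begin{aligned}
g_\varepsilon(z+\varepsilon h)&=\chi(z+\varepsilon h)\int\eta(h-k)\big(1-\chi(z+\varepsilon k)\big)\,dk\\
&\to\mathbf 1_{\{h\cdot\nu(z)<0\}}\int_{k\cdot\nu(z)>0}\eta(h-k)\,dk .
\end{aligned}\tag{C.5}
$$
By rotation invariance, the integral of this limit against $\zeta(h)\,dh$ is $c_\eta$. Now (C.4), (C.5) and dominated convergence give the limit in (C.3). ∎

### C.2 The Energy Identity

Put $p=\theta_\varepsilon u-K_\varepsilon b$ and $q=\theta_\varepsilon b-K_\varepsilon u$. The second double integral in (2.1) equals $\langle u,p\rangle+\langle b,q\rangle$. Thus
$$
F_\varepsilon(u)=\lambda\|L_\varepsilon u\|^2+2\langle L_\varepsilon u,u+\lambda\kappa p\rangle+2\lambda\kappa\langle q,L_\varepsilon b\rangle+Z_\varepsilon(u),\tag{C.6}
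$$
where
$$
Z_\varepsilon(u)=2\langle u,p\rangle+2\langle b,q\rangle+\lambda\kappa^2\|p\|^2+\lambda\|q\|^2\ge0 .
$$
By the definition of $L_\varepsilon$,
$$
q=\varepsilon^2L_\varepsilon u-(u-b)+(1-\theta_\varepsilon)(u-b).
$$
Insert this in $\langle q,L_\varepsilon b\rangle$ and use $\langle u,L_\varepsilon b\rangle=\langle L_\varepsilon u,b\rangle$. With $A_\varepsilon(u)=u+\lambda\kappa(p-b+\varepsilon^2L_\varepsilon b)$, formula (C.6) becomes
$$
\boxed{F_\varepsilon(u)=\lambda\|L_\varepsilon u\|^2+2\langle L_\varepsilon u,A_\varepsilon(u)\rangle+Z_\varepsilon(u)+2\lambda\kappa\big(\langle b,L_\varepsilon b\rangle+B_\varepsilon(u-b)\big).}\tag{C.7}
$$
The term $B_\varepsilon$ is what is lost in [4], where $q$ is replaced by $b-u$ in the product with $L_\varepsilon b$. We draw two consequences of (C.7).

*Coercivity.* Suppose $\|u\|\le N$. Then $\|A_\varepsilon(u)\|\le C_N$ and $\|u-b\|_\varepsilon\le C_N+\|L_\varepsilon u\|$, by Lemma C.1(3). The bound in Lemma C.3 gives
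$$
F_\varepsilon(u)\ge\lambda\|L_\varepsilon u\|^2-C_N(1+\|L_\varepsilon u\|).\tag{C.8}
$$

*Convergence of all terms but the first.* Suppose $u_\varepsilon\to u\in H_0^2(\Omega)$ in $L^2$ and $\|L_\varepsilon u_\varepsilon\|$ is bounded. Then $p\to u-b$, $q\to b-u$ and $A_\varepsilon(u_\varepsilon)\to u+\lambda\kappa(u-2b)$ strongly in $L^2$. Lemmas C.1 and C.3, together with $u=|\nabla u|=0$ on $\partial\Omega$, give
$$
\begin{aligned}
\langle L_\varepsilon u_\varepsilon,A_\varepsilon(u_\varepsilon)\rangle&\to\sigma\|\nabla u\|^2+\lambda\kappa\sigma\big(\|\nabla u\|^2-2\langle\nabla u,\nabla b\rangle\big),\\
Z_\varepsilon(u_\varepsilon)&\to(2+\lambda+\lambda\kappa^2)\|u-b\|^2,\\
\langle b,L_\varepsilon b\rangle+B_\varepsilon(u_\varepsilon-b)&\to\sigma\|\nabla b\|^2-c_\eta J(b).
\end{aligned}
$$
Adding these limits with the coefficients in (C.7), we obtain
$$
F_\varepsilon(u_\varepsilon)-\lambda\|L_\varepsilon u_\varepsilon\|^2\to F_0(u)-\lambda\sigma^2\|\Delta u\|^2 .\tag{C.9}
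$$

### C.3 Liminf Inequality

Let $u_\varepsilon\to u\in H_0^2(\Omega)$ in $L^2$. We may assume that $\liminf F_\varepsilon(u_\varepsilon)<\infty$ and pass to a subsequence realizing it. By (C.8), $\|L_\varepsilon u_\varepsilon\|$ is bounded. Lemma C.1(1) and weak lower semicontinuity give $\liminf\|L_\varepsilon u_\varepsilon\|^2\ge\sigma^2\|\Delta u\|^2$. By (C.9), $\liminf F_\varepsilon(u_\varepsilon)\ge F_0(u)$.

### C.4 Limsup Inequality

For $u\in H_0^2(\Omega)$, take $u_\varepsilon$ from Lemma C.1(2). Then $\|L_\varepsilon u_\varepsilon\|^2\to\sigma^2\|\Delta u\|^2$, and (C.9) gives $F_\varepsilon(u_\varepsilon)\to F_0(u)$. This proves Theorem 3.2. ∎

### C.5 Compactness

Under the hypotheses of Theorem 3.3, (C.8) bounds $\|L_{\varepsilon_k}u_k\|$, and hence $\|u_k\|_{\varepsilon_k}$. By Lemma C.2, the sequence $\Lambda_{\varepsilon_k}u_k$ is bounded in $H^1(\Omega)$ and $\|u_k-\Lambda_{\varepsilon_k}u_k\|\to0$. The compact embedding of $H^1(\Omega)$ in $L^2(\Omega)$ proves Theorem 3.3. ∎
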